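\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\renewcommand{\algorithmicrequire}{\textbf{Input:}}
\renewcommand{\algorithmicensure}{\textbf{Output:}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cN}{\mathcal{N}}

\title{The Optimal Cost of Reducing a Private Algorithm\\ to $k$ Gaussian Perturbations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
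We ask how many times a private algorithm has to add noise. For $\rho\ge1$ and $k\le\log_2n$, every $\rho$-zero-concentrated differentially private algorithm on $n$ records can be simulated, on every dataset, by $k$ adaptive Gaussian mechanisms with total privacy budget $O(\rho kn^{2/k})$. We prove a lower bound that matches this within a factor $O((\log n)^{1/k})$. With unlimited perturbations the optimal budget is $\Theta(\rho\log n)$, and $\Theta(\log n)$ perturbations are needed to attain it. If the privacy level is held fixed instead, an algorithm that uses $m$ samples can be replaced by $k$ perturbations of $m^{1+1/k+o(1)}$ samples. This exponent is optimal for every $k$, even if the original algorithm makes only $k+1$ perturbations. In particular, perturbing once costs a squaring of the sample size in the worst case. Every additional perturbation also gives a polynomial gain for a suitable problem of recovering a block of a precision matrix.
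\end{abstract}

\section{Introduction}

The Gaussian mechanism is the building block of a large part of differentially private statistics. It is used to release covariance matrices \cite{dttz}, to fit convex models \cite{bst,lr} and to learn high-dimensional distributions \cite{klsu}. In each case a statistic of low sensitivity is perturbed, and whatever is computed from the result is private. It is therefore important to know how much can be built from this step, and how many times the step must be repeated.

Let $x$ be a dataset of $n$ records. We call an algorithm \emph{$k$-shot} if it reads $x$ only through
\begin{equation}\label{eq:intro}
Y_j=f_j(x;Y_1,\ldots,Y_{j-1})+Z_j,\qquad j=1,\ldots,k,
\end{equation}
where $Z_j$ is a standard Gaussian vector and $f_j$ has $l_2$-sensitivity at most $\sqrt{2\rho_j}$. The statistics $f_j$ may be nonlinear, randomly chosen and of any dimension. The \emph{budget} is $\rho'=\sum_j\rho_j$, and the algorithm is $\rho'$-zero-concentrated differentially private ($\rho'$-zCDP) \cite{bs}. Existing methods of this form fall into two groups. Covariance perturbation \cite{dttz} and output perturbation \cite{lr} have $k=1$. Noisy gradient descent \cite{bst} and recursive preconditioning \cite{klsu} return to the data many times. Other private algorithms, such as the covariance estimator of Ferrando et al.\ \cite{ferrando}, also contain selection steps.

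Su, Guo and Zhang \cite{sgz} organized their private precision matrix estimators around two ideas. The first is to split an algorithm so that only its stable parts read the data, and to perturb only those parts. The second is to replace the perturbations made in successive iterations by one perturbation made in advance. Both work for their ADMM solver for the graphical lasso, because every iteration reads the same sample covariance matrix, and they suggested that the approach extends to other problems. This leads to two general questions. Can every private algorithm be put in the form \eqref{eq:intro}? What is lost when $k$ is small?

Recently, Steinke \cite{steinke} posed the first question for private selection. Leeman and Manurangsi \cite{lm} matched the error of the exponential mechanism for that problem up to doubly logarithmic factors. Asi et al.\ \cite{asi} study selection through federated primitives, and Menart and Nikolov \cite{mn} bound the number of gradients used by optimizers with private oracles. In the local model, the role of interaction has been studied through communication complexity \cite{jmr}. For the central model we know of no published trade-off between $k$ and the cost of privacy that applies to all algorithms.

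In this paper we find this trade-off. Let $\mathrm{Cost}_k(n,\rho)$ be the infimum of the budgets with which every $\rho$-zCDP algorithm on $n$ records has a $k$-shot simulation, accurate to $1/4$ in total variation on every dataset. For $\rho\ge1$ and large $n$, Theorems \ref{thm:same} and \ref{thm:lower} give
\begin{equation}\label{eq:main}
c\,\rho k\Bigl(\frac{n^2}{1+\rho^{-1}\log n}\Bigr)^{1/k}\le \mathrm{Cost}_k(n,\rho)\le C\rho k\,n^{2/k}
\qquad\text{for } k\le\log_2n,
\end{equation}
and
\begin{equation}\label{eq:main2}
c\,\rho\log n\le \mathrm{Cost}_k(n,\rho)\le C\rho\log n\qquad\text{for } k>\log_2n .
\end{equation}
The two sides of \eqref{eq:main} agree up to a constant when $k\ge\log\log n$ or $\rho\ge\log n$. Thus logarithmically many perturbations suffice for every zCDP algorithm, however many iterations it has, and no number of perturbations removes the logarithmic loss.

One can also pay with data instead of privacy. Theorem \ref{thm:samples} converts an algorithm that uses $m$ samples into a $k$-shot algorithm that uses $m^{1+1/k+o(1)}$ samples at the same constant privacy level. Theorem \ref{thm:lower} shows that the exponent cannot be lowered, even when the original algorithm is $(k+1)$-shot.

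Several tools in the proofs are borrowed. We use the Poisson sampling scheme of Li and El Gamal \cite{leg}. Correlated sampling was applied to privacy in \cite{gkm,stable}, and \cite{stable} obtains replicable algorithms from private ones at a quadratic cost in samples. Weighting an answer by its distance to instability comes from \cite{dl,ts}. Thinning the candidates at random in order to separate them is the idea of \cite{lm}, and is a form of binning \cite{sw}. The lower bound adapts pointer chasing \cite{nw} and round elimination \cite{mnsw}. Our contribution is to show that revealing about $t^2$ hash bits makes the output of any zCDP algorithm stable under $t$ changes to the data, and that a Gaussian perturbation cannot exploit this stability faster than our simulation does.

Section \ref{sec:prelim} fixes the definitions. Section \ref{sec:methods} describes the simulation and proves its privacy. Its accuracy and the lower bounds are established in Section \ref{sec:theory}. Section \ref{sec:app} treats precision matrices, and Section \ref{sec:concl} concludes.

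\section{Preliminaries}\label{sec:prelim}

We recall the privacy notions and the sampling scheme that we need. The letters $c,C$ denote positive absolute constants, and $[N]=\{1,\ldots,N\}$.

\subsection{Differential privacy}

Datasets lie in $\cX^n$, and $d_H$ is the Hamming distance. We take $\cX$ countable so that every map below is measurable. No bound depends on its size. Outputs lie in any standard Borel space. Fix an element $\bot\in\cX$. For $B\subseteq[n]$, let $x_{-B}$ be $x$ with the records in $B$ replaced by $\bot$.

\begin{definition}[\cite{bs}]
An algorithm $\cM$ is $\rho$-zCDP if $\mathrm D_\alpha(\cM(x)\,\|\,\cM(x'))\le\alpha\rho$ for all $\alpha>1$ and all $x,x'$ with $d_H(x,x')=1$. Here $\mathrm D_\alpha$ is the R\'enyi divergence.
\end{definition}

The $l_2$-sensitivity of $f:\cX^n\to\mathbb R^N$ is the supremum of $\|f(x)-f(x')\|_2$ over the same pairs.

\begin{proposition}[\cite{bs}]\label{prop:bs}
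Adding $\cN(0,\sigma^2I)$ noise to a statistic of sensitivity $\Delta$ is $\Delta^2/(2\sigma^2)$-zCDP. For a fixed pair of datasets, bounds on $\mathrm D_\alpha$ add under adaptive composition and are preserved by post-processing. A $\rho$-zCDP algorithm is $(\rho+2\sqrt{\rho\log(1/\delta)},\delta)$-differentially private for all $\delta\in(0,1)$, and satisfies $\mathrm D_\alpha(\cM(x)\,\|\,\cM(x'))\le\alpha\rho\,d_H(x,x')^2$ for all $x,x'$.
\end{proposition}

In particular, $\cM(x)$ has a density $p_x$ with respect to the law $Q$ of $\cM(\bot,\ldots,\bot)$. Markov's inequality and the case $\alpha=2$ give
\begin{equation}\label{eq:group}
\Pr_{u\sim\cM(x)}\bigl(p_x(u)>\lambda\,p_{x'}(u)\bigr)\le e^{2\rho t^2}/\lambda\qquad\text{if }d_H(x,x')\le t .
\end{equation}

\begin{definition}
Fix $\rho_1,\ldots,\rho_k\ge0$. A \emph{$k$-shot algorithm} with budget $\sum_j\rho_j$ draws a seed $T_0$ independently of the data. For $j=1,\ldots,k$ it observes $Y_j=f_j(x;T_{j-1})+Z_j$ and sets $T_j=(T_{j-1},Y_j)$. The $Z_j$ are independent standard Gaussian vectors, and $f_j(\cdot\,;T_{j-1})$ has sensitivity at most $\sqrt{2\rho_j}$ for every value of $T_{j-1}$. The output is a function of $T_k$.
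\end{definition}

This is the model of \cite{steinke,lm}, with budgets fixed in advance and with vector statistics allowed.

\subsection{Poisson sampling}

Let $\tau_1<\tau_2<\cdots$ be the points of a unit-rate Poisson process on $(0,\infty)$, and let $u_1,u_2,\ldots$ be independent draws from $Q$. The following is a standard consequence of the marking and mapping theorems.

\begin{proposition}[\cite{kingman,leg}]\label{prop:poisson}
Let $p$ be a probability density with respect to $Q$. The finite \emph{scores} $\tau_i/p(u_i)$ form a unit-rate Poisson process, and the point $u_i$ with the smallest score has density $p$. For every measurable $\phi\ge0$, we have $\E\,\#\{i:\tau_i\le\phi(u_i)\}=\int\phi\,dQ$.
\end{proposition}

So the smallest score has mean one, and its ratio to the second smallest is uniform on $(0,1)$.

\section{Methods}\label{sec:methods}

We first give a $k$-shot algorithm that recovers a label of the dataset under a separation condition. We then let the label be the index chosen by Poisson sampling.

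\subsection{Recovering a label with $k$ perturbations}

\begin{definition}
Let $0<r_0\le\cdots\le r_k=n$. A \emph{ladder} consists of a set $\cG\subseteq\cX^n$ of \emph{good} datasets, a label $J:\cG\to\mathbb N$, and maps $H_j:\mathbb N\to[N_j]$ for $1\le j\le k$. With $H_0\equiv1$, we require for all $0\le j\le k$ and $x,x'\in\cG$ that
\begin{equation}\label{eq:ladder}
d_H(x,x')\le r_j\ \text{ and }\ H_j(J(x))=H_j(J(x'))\quad\Longrightarrow\quad J(x)=J(x').
\end{equation}
\end{definition}

Write $\cG_i=J^{-1}(i)$, and let the distance to the empty set be infinite. Once the value of $H_{j-1}$ is known, the remaining classes $\cG_i$ are more than $r_{j-1}$ apart. A statistic of sensitivity one can then carry a signal of size $r_{j-1}/2$, which we use to send the value of $H_j$. Below, $e_h$ is the $h$th coordinate vector.

\begin{algorithm}[H]
\caption{Label recovery with $k$ Gaussian perturbations}\label{alg:ladder}
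\begin{algorithmic}[1]
\REQUIRE dataset $x$, a ladder, error parameter $\beta\in(0,1)$.
\ENSURE an index $\widehat J$.
\STATE Set $h_0=1$ and $\rho_j=8\log(N_j/\beta)/r_{j-1}^2$ for $1\le j\le k$.
\FOR{$j=1,\ldots,k$}
\STATE $F_j(x)\leftarrow\sum_{i:\,H_{j-1}(i)=h_{j-1}}\bigl(r_{j-1}/2-d_H(x,\cG_i)\bigr)_+\,e_{H_j(i)}\in\mathbb R^{N_j}$.
\STATE $Y_j\leftarrow\sqrt{2\rho_j}\,F_j(x)+Z_j$, and let $h_j$ be the position of the largest entry of $Y_j$.
\ENDFOR
\STATE Return the index $i$ with $\cG_i\neq\emptyset$ and $H_k(i)=h_k$. If there is none, return $1$.
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:ladder}
Algorithm \ref{alg:ladder} is a $k$-shot algorithm with budget $\sum_j\rho_j$. If $x\in\cG$, it returns $J(x)$ with probability at least $1-k\beta$.
\end{theorem}

\begin{proof}
Fix $j$ and $h_{j-1}$, and let $a_i(x)$ be the coefficients in step 3. By \eqref{eq:ladder}, the classes in the sum are more than $r_{j-1}$ apart, so at most one $a_i(x)$ is nonzero. Let $x,x'$ be neighbors. Then $|a_i(x)-a_i(x')|\le1$ for each $i$. If $a_i(x)>0$ and $a_{i'}(x')>0$ with $i\ne i'$, then $r_{j-1}<d_H(x,\cG_i)+1+d_H(x',\cG_{i'})$, which means $a_i(x)+a_{i'}(x')<1$. Hence $F_j$ has sensitivity at most one on all of $\cX^n$.

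If $x\in\cG$ and $h_{j-1}=H_{j-1}(J(x))$, then $F_j(x)=(r_{j-1}/2)\,e_{H_j(J(x))}$. A $\cN(0,2)$ variable exceeds $a\ge0$ with probability at most $e^{-a^2/4}$. So $h_j\ne H_j(J(x))$ with probability at most $N_j\exp(-\rho_jr_{j-1}^2/8)=\beta$. Since $r_k=n$, condition \eqref{eq:ladder} shows that $H_k$ takes different values on the labels of different nonempty classes.
\end{proof}

\subsection{Simulating a private algorithm}

Suppose that on input $x$ we want to output a sample from a density $p$ that depends on $x$. The seed consists of the points $(\tau_i,u_i)$ and of independent hash values $H_j(i)$, uniform on $[N_j]$. The label $J(x)$ is the index with the smallest score $\tau_i/p(u_i)$. We run Algorithm \ref{alg:ladder} and output $u_{\widehat J}$.

It remains to choose a set $\cG$, depending on the seed only, for which \eqref{eq:ladder} holds. By Proposition \ref{prop:poisson} and Theorem \ref{thm:ladder}, the total variation error on input $x$ is then at most
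\begin{equation}\label{eq:tv}
\Pr(x\notin\cG)+k\beta .
\end{equation}

\begin{remark}
Privacy holds for every seed and every dataset, good or not. The simulation needs the densities of the given algorithm and distances to the classes $\cG_i$, so it is not computationally efficient in general.
\end{remark}

\section{Theoretical analysis}\label{sec:theory}

We construct the good set in two ways and then prove the matching lower bounds.

\subsection{Simulation on the same data}

\begin{theorem}\label{thm:same}
Let $\cM$ be $\rho$-zCDP on $\cX^n$, let $1\le k\le\log_2n$, and let $\eta\in(0,1)$. There is a $k$-shot algorithm with budget at most
\[
C\bigl((1+\rho)\,k\,n^{2/k}+\log(1/\eta)\bigr)
\]
whose output on every dataset $x$ is within $\eta$ of $\cM(x)$ in total variation.
\end{theorem}

\begin{proof}
Put $b=n^{1/k}\ge2$, $\beta=\eta/(4k)$ and $r_0=1/2$. For $1\le j\le k$ put
\[
r_j=\lceil b^j\rceil,\qquad \Lambda_j=n^{r_j}e^{2\rho r_j^2}/\beta^2,\qquad N_j=\lceil n^{r_j}\Lambda_j/\beta\rceil .
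\]
Let $J=J(x)$ minimize $\tau_i/p_x(u_i)$, and define the lists
\[
\cL_j(x)=\Bigl\{i:\ \tau_i\le\Lambda_j\max_{|B|=r_j}p_{x_{-B}}(u_i)\Bigr\}.
\]
Call $x$ good if the following hold for all $1\le j\le k$.
\begin{itemize}
\item[(a)] $\tau_J\le\Lambda_j\,p_{x_{-B}}(u_J)$ for every $B$ with $|B|=r_j$.
\item[(b)] No $i\in\cL_j(x)\setminus\{J\}$ has $H_j(i)=H_j(J)$.
\end{itemize}

Condition \eqref{eq:ladder} is trivial for $j=0$. Let $j\ge1$, and let $x,x'$ be good with $d_H(x,x')\le r_j$. Choose $B$ of size $r_j$ containing the positions where they differ, so that $x_{-B}=x'_{-B}$. Property (a) for $x'$ gives $J(x')\in\cL_j(x)$. Property (b) for $x$ then gives \eqref{eq:ladder}.

Now fix $x$ and $j$. The smallest score exceeds $1/\beta$ with probability at most $\beta$. The point $u_J$ has law $\cM(x)$. By \eqref{eq:group} and a union bound over at most $n^{r_j}$ sets, the probability that $p_x(u_J)>\beta\Lambda_jp_{x_{-B}}(u_J)$ for some $B$ is at most $\beta$. So (a) fails with probability at most $2\beta$. Proposition \ref{prop:poisson} gives $\E|\cL_j(x)|\le n^{r_j}\Lambda_j$, so (b) fails with probability at most $\beta$. The error \eqref{eq:tv} is therefore at most $4k\beta=\eta$.

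Finally, $\log(N_j/\beta)\le C(\rho b^{2j}+b^j\log n+\log(1/\beta))$ and $r_{j-1}\ge b^{j-1}/2$. Summing the geometric series,
\[
\sum_{j=1}^k\rho_j\le C\bigl(\rho kb^2+b\log n+\log(4k/\eta)\bigr).
\]
The claim follows because $b\log n=kb\log b\le kb^2$.
\end{proof}

This proves the upper bound in \eqref{eq:main}. Using only $\lfloor\log_2n\rfloor$ perturbations proves the upper bound in \eqref{eq:main2}.

\subsection{Simulation at a prescribed privacy level}

We next keep the budget as small as we wish and use more records. Let $\cM$ take $m$ records, and let $n=mq$. Divide $[n]$ into $m$ blocks of size $q$. Let $\sigma=(\sigma_1,\ldots,\sigma_m)$ pick one position from each block, uniformly and independently, and let $x_\sigma\in\cX^m$ be the selected records. If $x$ is an i.i.d.\ sample, then so is $x_\sigma$.

\begin{theorem}\label{thm:samples}
Let $\cM$ be $1$-zCDP on $\cX^m$ with $m\ge2$, and let $\eta,\rho'\in(0,1]$. Put
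\[
\gamma=\eta/10,\qquad \kappa=\exp\bigl(1+2\sqrt{\log(m/\gamma^2)}\bigr),\qquad \bar m=m\kappa/\gamma .
\]
Let $1\le k\le\log_2\bar m$, and let $n$ be a multiple of $m$ with
\[
n\ge C\sqrt{k/\rho'}\;\bar m^{1+1/k}.
\]
There is a $k$-shot algorithm with budget at most $\rho'$ whose output on every $x\in\cX^n$ is within $\eta$ of $\cM(x_\sigma)$ in total variation.
\end{theorem}

For fixed $\eta$ we have $\bar m=m^{1+o(1)}$. So any statistical guarantee of $\cM$ is inherited, with failure probability larger by at most $\eta$, by a $k$-shot algorithm on $m^{1+1/k+o(1)}/\sqrt{\rho'}$ samples.

The radii of the ladder must now grow with $q$, and a union bound over all erased sets would be too expensive. The next lemma controls all of them at once. Fix $x$, draw $\sigma$, and then draw $u\sim\cM(x_\sigma)$. We also view $\sigma$ as a subset of $[n]$.

\begin{lemma}\label{lem:hits}
With probability at least $1-\gamma$ over $u$, for all $B\subseteq[n]$ and all integers $t\ge0$,
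\[
\Pr\bigl(|\sigma\cap B|>t\mid u\bigr)\le\gamma+\frac{\kappa|B|}{q(t+1)} .
\]
\end{lemma}

\begin{proof}
Let $\nu$ be the law of $u$, and let $\nu_i$ be its law given $i\in\sigma$. Then $w_i=d\nu_i/d\nu$ equals $q\Pr(i\in\sigma\mid u)$. Call position $i$ \emph{heavy} if $w_i(u)>\kappa$.

The laws $\nu_i$ and $\nu$ are mixtures, with common weights, of outputs of $\cM$ on datasets at distance at most one. The quantity $\exp((\alpha-1)\mathrm D_\alpha)$ is jointly convex, so $\mathrm D_\alpha(\nu_i\|\nu)\le\alpha$. With $\alpha-1=L=\sqrt{\log(m/\gamma^2)}$, Markov's inequality gives
\[
\nu_i(w_i>\kappa)\le e^{L(L+1)}\kappa^{-L}=\gamma^2/m .
\]
Summing over the blocks, $\sigma$ contains a heavy position with probability at most $\gamma^2$. Hence, with probability at least $1-\gamma$ over $u$, the conditional probability of this event is at most $\gamma$. Given $u$, the expected number of positions of $\sigma\cap B$ that are not heavy is at most $\kappa|B|/q$. Markov's inequality finishes the proof.
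\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:samples}]
The density of $\cM(x_\sigma)$ is $\bar p_x=\E_\sigma\,p_{x_\sigma}$. Let $J=J(x)$ minimize $\tau_i/\bar p_x(u_i)$. Put $b=\bar m^{1/k}\ge2$ and $r_j=b^jn/\bar m$ for $0\le j\le k$. Put $t_0=0$, and for $1\le j\le k$ put
\[
t_j=\lfloor b^j\rfloor,\quad \lambda_j=\frac{k(m+1)^{t_j}e^{2t_j^2}}{\gamma^2},\quad \Lambda_j=\frac{2\lambda_j}{\gamma},\quad N_j=\Bigl\lceil\frac{k(m+1)^{t_j}\Lambda_j}{\gamma}\Bigr\rceil .
\]
For $0\le j\le k$ and $B\subseteq[n]$ define
\[
\phi_j(x,B;u)=\E_\sigma\bigl[\mathbf 1\{|\sigma\cap B|\le t_j\}\,p_{(x_{-B})_\sigma}(u)\bigr],\qquad
\Phi_j(x;u)=\E_\sigma\!\!\sum_{B'\subseteq[m],\,|B'|\le t_j}\!\!p_{(x_\sigma)_{-B'}}(u).
\]
The function $\phi_j(x,B;\cdot)$ depends on $x$ only through $x_{-B}$. For every $B$ it is at most $\Phi_j(x;\cdot)$, whose integral is at most $(m+1)^{t_j}$. Also $\Phi_0=\bar p_x$. Let $\cL_j(x)=\{i:\tau_i\le\Lambda_j\Phi_j(x;u_i)\}$. Call $x$ good if the following hold.
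\begin{itemize}
\item[(a)] $J$ is the unique minimizer of $\tau_i/\phi_0(x,B;u_i)$ whenever $|B|\le r_0$.
\item[(b)] $\tau_J\le\Lambda_j\phi_j(x,B;u_J)$ whenever $j\ge1$ and $|B|\le r_j$.
\item[(c)] For $j\ge1$, no $i\in\cL_j(x)\setminus\{J\}$ has $H_j(i)=H_j(J)$.
\end{itemize}

Let $x,x'$ be good, and let $B$ be the set of positions where they differ. If $|B|\le r_0$, then (a) gives $J(x)=J(x')$. If $j\ge1$ and $|B|\le r_j$, then (b) for $x'$ gives $J(x')\in\cL_j(x)$, and (c) applies. So \eqref{eq:ladder} holds.

Now fix $x$. We have $\kappa r_j/q=\gamma b^j\le\gamma(t_j+1)$. By Lemma \ref{lem:hits}, outside an event of probability $\gamma$,
\begin{equation}\label{eq:hits}
\Pr(|\sigma\cap B|>t_j\mid u)\le2\gamma\qquad\text{for all }0\le j\le k\text{ and }|B|\le r_j .
\end{equation}
Call $(\sigma,u)$ \emph{irregular} if $p_{x_\sigma}(u)>\lambda_jp_{(x_\sigma)_{-B'}}(u)$ for some $j\ge1$ and some $B'\subseteq[m]$ with $|B'|\le t_j$. By \eqref{eq:group} this has probability at most $\gamma^2$. So outside another event of probability $\gamma$, its conditional probability given $u$ is at most $\gamma$.

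The conditional law of $\sigma$ given $u$ has density $p_{x_\sigma}(u)/\bar p_x(u)$ with respect to the uniform law. Therefore, outside these two events,
\[
\phi_0(x,B;u)\ge(1-2\gamma)\,\bar p_x(u)\quad(|B|\le r_0),\qquad
\phi_j(x,B;u)\ge\frac{1-3\gamma}{\lambda_j}\,\bar p_x(u)\quad(j\ge1,\ |B|\le r_j).
\]
The point $u_J$ has the law of $u$, so these bounds hold at $u_J$ with probability at least $1-2\gamma$. The first bound and $\phi_0\le\bar p_x$ give (a), unless the ratio of the two smallest scores is at least $1-2\gamma$. That event has probability $2\gamma$. The second bound gives (b), unless the smallest score exceeds $1/\gamma$, which has probability at most $\gamma$. Property (c) fails with probability at most $\sum_j\E|\cL_j(x)|/N_j\le\gamma$. With $\beta=\gamma/k$, the error \eqref{eq:tv} is at most $7\gamma\le\eta$.

Since $\log(m/\gamma)\le\log\bar m=k\log b$, the budget is at most
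\[
\frac{C}{r_0^2}\bigl(kb^2+b\log m+\log(k/\gamma)\bigr)\le\frac{Ck\,\bar m^{2+2/k}}{n^2}.
\]
This is at most $\rho'$ if the constant in the assumption on $n$ is large enough.
\end{proof}

\subsection{Lower bounds}

An \emph{estimation task} is a finite family of distributions on $\cX$, each with a correct answer. An algorithm \emph{solves} it with $n$ samples if, for every member of the family, it returns the correct answer with probability at least $2/3$ from $n$ i.i.d.\ records.

\begin{theorem}\label{thm:lower}
Let $m$ be sufficiently large, and write $\bar k=\min\{k,\lfloor\log_2m\rfloor\}$.
\begin{itemize}
\item[(i)] For every $\rho\ge1$ there is a $\rho$-zCDP algorithm on $m$ records such that, for all $k$, any $k$-shot simulation of it with total variation error $1/4$ has budget at least
\[
c\,\rho\bar k\Bigl(\frac{m^2}{1+\rho^{-1}\log m}\Bigr)^{1/\bar k}.
\]
\item[(ii)] There is a task that a $1$-zCDP algorithm solves with $m$ samples such that, for all $k$ and $0<\rho'\le1$, a $k$-shot algorithm with budget $\rho'$ needs at least
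\[
c\sqrt{\bar k/\rho'}\;m^{1+1/\bar k}(\log m)^{-1/(2\bar k)}\quad\text{samples.}
\]
\item[(iii)] Fix $k$, and let $m$ be large in terms of $k$. There is a task that a $(k+1)$-shot algorithm with budget $1$ solves with $m$ samples, while a $k$-shot algorithm with budget $1$ needs at least $c_k\,m^{1+1/k}(\log m)^{-1/(2k)}$ samples. Here $c_k>0$ depends only on $k$.
\end{itemize}
\end{theorem}

All three parts use a chain of pointers of increasing length, in which the short pointers are stored in few records. Let $b\ge4$ and $g,\ell\ge1$ be integers. Put $g_l=gb^{2l}$ and $V_l=\{0,1\}^{g_l}$ for $0\le l\le\ell$, and let $V_{-1}=\{v_{-1}\}$ be a single point. Given \emph{tables} $A_l:V_{l-1}\to V_l$, define $v_l=A_l(v_{l-1})$. The goal is to find $v_\ell$.

We need two lemmas. The first is a standard change of measure.

\begin{lemma}\label{lem:change}
Let $\nu,\nu_0$ be two laws of a sequence $W_1,\ldots,W_t$. Suppose that, given any past, $W_i$ is Gaussian with covariance $\sigma_i^2I$ under both laws, and that the two means are at squared distance at most $\sigma_i^2E_i$. Put $E=\sum_iE_i$. Then for every event $G$ and every $\beta\in(0,1)$:
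\begin{itemize}
\item[(a)] $\nu(G)^2\le e^E\nu_0(G)$;
\item[(b)] among $\lceil e^E\beta^{-3}\rceil$ independent draws from $\nu_0$, one lies in $G$ with probability at least $\nu(G)-\beta$.
\end{itemize}
The same holds if the sequence includes further variables that have the same conditional laws under $\nu$ and $\nu_0$.
\end{lemma}

\begin{proof}
Integrating out the variables from last to first gives $\int(d\nu/d\nu_0)^2d\nu_0\le e^E$. The Cauchy--Schwarz inequality gives (a). For (b) we may assume $\nu(G)>\beta$. Then all draws miss $G$ with probability at most $\exp(-\beta^{-3}\nu(G)^2)\le e^{-1/\beta}\le\beta$.
\end{proof}

The second lemma limits how far each perturbation can advance along the chain.

\begin{lemma}\label{lem:elim}
Let the tables be independent and uniformly random. Let $x$ be a dataset in which each record is a fixed function of at most one table. Suppose that, for every $l$, at most $\lambda b^l$ records involve $A_0,\ldots,A_l$. For a $k$-shot algorithm with budget $\rho'$, put $\Gamma=\rho'\lambda^2/g$, and assume $1000(1+\Gamma)\le2^{g/32}$. If the algorithm outputs $v_\ell$ with probability greater than $1/10$, then:
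\begin{itemize}
\item[(a)] $b^{2\ell}\le\bigl(b^2(1+32\Gamma/K)\bigr)^K$ for some integer $1\le K\le\min\{k,16\Gamma+1\}$;
\item[(b)] if $k\le\ell$, then $32\Gamma>b^2$.
\end{itemize}
\end{lemma}

\begin{proof}
Put $\gamma_j=\rho_j\lambda^2/g$ and $\beta=2^{-g/32}$. The assumption implies $g>300$. Let $x^{(l)}$ be $x$ with the records that involve $A_0,\ldots,A_l$ replaced by $\bot$. It is a function of $A_{>l}=(A_{l+1},\ldots,A_\ell)$. For every history and every $l$,
\begin{equation}\label{eq:move}
\|f_j(y;T_{j-1})-f_j(y';T_{j-1})\|_2^2\le2\gamma_jg_l\qquad\text{if }d_H(y,y')\le\lambda b^l .
\end{equation}

Cut the shots into consecutive \emph{phases}. A phase ends as soon as the sum of its $\gamma_j$ exceeds $1/16$, or at shot $k$. The number $K$ of phases is at most $\min\{k,16\Gamma+1\}$. Within a phase, the $\gamma_j$ of the shots before the last sum to at most $1/16$.

Let $\mathsf P(j,l,p)$ be the following statement: from $T_j$, $A_{>l}$ and independent randomness, one can compute a list of at most $2^{g_l/2}$ elements of $V_l$ that contains $v_l$ with probability at least $p$. Let $d_j$ be the least positive integer with $b^{2d_j}\ge32\gamma_j$. We claim that, if the shots $i+1,\ldots,j$ form a phase and $l=l'-d_j\ge0$, then
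\begin{equation}\label{eq:step}
\mathsf P(j,l',p)\quad\Longrightarrow\quad\mathsf P(i,l,p-4\beta).
\end{equation}
We use $e^{1/8}\le2^{0.181}$ in the estimates below.

\emph{Step 1: remove the early tables from shot $j$.} Write $Z_j=Z'+Z''$ with independent $\cN(0,I/2)$ summands, and put
\[
Y'=f_j(x^{(l)};T_{j-1})+Z' .
\]
Given the tables, $T_{j-1}$ and $Y'$, the vector $Y_j$ has law $\cN(Y'+\Delta,I/2)$, where $\|\Delta\|_2^2\le2\gamma_jg_l$ by \eqref{eq:move}. Compare this law with $\cN(Y',I/2)$. Lemma \ref{lem:change} applies with $E=g_{l'}/8\ge4\gamma_jg_l$.

Draw $\lceil e^E\beta^{-3}\rceil\le2^{g_{l'}/4}$ substitutes for $Y_j$ from $\cN(Y',I/2)$, compute the list for each, and take the union $\cL'$. Then $|\cL'|\le2^{3g_{l'}/4}$ and $\Pr(v_{l'}\in\cL')\ge p-\beta$. The list $\cL'$ is computed from $(T_{j-1},Y')$, $A_{>l'}$ and independent randomness.

\emph{Step 2: the list contains few entries of $A_{l'}$.} Let $R=\lceil32\Gamma\rceil+1$, and let $G$ be the event $|A_{l'}^{-1}(\cL')|\ge R$. Consider the experiment in which $Y_1,\ldots,Y_{j-1}$ and $Y'$ are all generated from $x^{(l')}$. There $\cL'$ is independent of $A_{l'}$. Since $|V_{l'-1}|\le2^{g_{l'}/16}$, the probability of $G$ in that experiment is at most
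\[
\bigl(2^{g_{l'}/16}\,2^{-g_{l'}/4}\bigr)^R=2^{-3Rg_{l'}/16}.
\]
Both $x$ and $x^{(l)}$ are within distance $\lambda b^{l'}$ of $x^{(l')}$. So Lemma \ref{lem:change}(a) applies with $E=4\Gamma g_{l'}$. As $e^4\le2^6$, the true probability of $G$ is at most
\[
\bigl(2^{6\Gamma g_{l'}-3Rg_{l'}/16}\bigr)^{1/2}\le2^{-3g_{l'}/32}\le\beta .
\]

\emph{Step 3: pull the list back to level $l$.} Let
\[
\cL''=\{v\in V_l:\ A_{l'}\circ\cdots\circ A_{l+1}(v)\in\cL'\},
\]
and replace it by the empty list if it has more than $R$ elements. All tables are injective except with probability $\sum_{h\ge1}2^{2g_{h-1}-g_h}\le\beta$. So $v_l\in\cL''$ with probability at least $p-3\beta$. The vector $Y'$ can be generated from $T_{j-1}$, $A_{>l}$ and independent noise. Hence $\cL''$ can be computed from these alone.

\emph{Step 4: remove the other shots of the phase.} Condition on the tables and $T_i$. Compare the true law of $Y_{i+1},\ldots,Y_{j-1}$ with the law obtained by answering these shots from $x^{(l)}$. The latter can be sampled from $T_i$ and $A_{>l}$. By \eqref{eq:move} and the definition of a phase, Lemma \ref{lem:change} applies with $E=g_l/8$. Take the union of the lists $\cL''$ over $\lceil e^E\beta^{-3}\rceil$ samples. It contains $v_l$ with probability at least $p-4\beta$. Since $2R\le2^{g/32}$, its size is at most
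\[
2R\,e^{g_l/8}\,2^{3g/32}\le2^{g/8+0.181g_l}\le2^{g_l/2}.
\]
This proves \eqref{eq:step}.

Let $p>1/10$ be the success probability of the algorithm, so that $\mathsf P(k,\ell,p)$ holds. Let $d$ be the sum of $d_j$ over the last shots of the $K$ phases. Suppose $d\le\ell$. Applying \eqref{eq:step} to the phases in reverse order gives $\mathsf P(0,\ell-d,p-4K\beta)$. But $v_{\ell-d}$ is uniform and independent of the seed and of $A_{>\ell-d}$. Therefore
\[
p\le4K\beta+2^{-g/2}\le5K\beta\le80(1+\Gamma)\beta\le0.08,
\]
a contradiction. Hence $d>\ell$.

Since $b^{2d_j}\le b^2(1+32\gamma_j)$, part (a) follows from the inequality of arithmetic and geometric means. If $k\le\ell$, then some $d_j\ge2$. For that $j$ we have $32\gamma_j>b^2$, which gives (b).
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
\emph{Parameters.} Use the given $\rho$ in (i), $\rho=1$ in (ii), and $\rho=1/(k+1)$ in (iii). Put
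\[
s=\bigl\lceil\sqrt{C_0\rho^{-1}\log m}\,\bigr\rceil,\qquad g=\lfloor\rho s^2/32\rfloor,\qquad s_l=sb^l .
\]
The absolute constant $C_0$ is chosen so that $2^{g/32}\ge m^4$. Then $\rho s_l^2/64\le g_l\le\rho s_l^2/32$. In (i) and (ii), take $b=4$ and the largest $\ell$ with $2s_\ell\le m$. In (iii), take $\ell=k$ and $b=\lfloor(m/(2s))^{1/k}\rfloor$, which is at least $4$ for large $m$. In all cases $s_0+\cdots+s_l\le\frac43s_l\le\frac23m$.

\emph{The private algorithm.} A record is either $\bot$ or a pair $(l,A)$, where $A:V_{l-1}\to V_l$. Set $\hat v_{-1}=v_{-1}$. For $l=0,\ldots,\ell$, let every record $(l,A)$ vote for $A(\hat v_{l-1})$. Add independent $\cN(0,1/\rho)$ noise to the vote counts, and let $\hat v_l$ be the element with the largest noisy count. Output $\hat v_\ell$.

Replacing a record either changes one histogram by at most $\sqrt2$ in norm, or changes two histograms by at most $1$ each. The affected levels depend only on the two records. By Proposition \ref{prop:bs} the algorithm is $\rho$-zCDP. It is also an $(\ell+1)$-shot algorithm with budget $(\ell+1)\rho$, which equals $1$ in case (iii).

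Suppose that, for every $l$, all records of level $l$ equal $(l,A_l)$ and there are at least $s_l/2$ of them. Then the output differs from $v_\ell$ with probability at most
\[
\sum_l2^{g_l}e^{-\rho s_l^2/16}\le\sum_le^{-g_l}=o(1).
\]

\emph{Consequences of Lemma \ref{lem:elim}.} Suppose that a $k$-shot algorithm finds $v_\ell$ with probability above $1/10$ on a dataset as in that lemma. We claim that
\begin{equation}\label{eq:Gamma}
\Gamma\ge c\,\bar k\,(m/s)^{2/\bar k}\ \text{ in cases (i), (ii)},\qquad
\Gamma\ge c\,(m/s)^{2/k}\ \text{ in case (iii)}.
\end{equation}
This is clear if $\Gamma>m^3$. Otherwise the lemma applies, and its part (b) gives case (iii).

For $b=4$, part (a) and $K\le16\Gamma+1$ give $16^\ell\le16^{16\Gamma+1}e^{32\Gamma}$, so $\ell\le1+28\Gamma$. Since $4^\ell>m/(8s)$, we obtain $\Gamma\ge c\log m$. This proves \eqref{eq:Gamma} when $k>\log_2m$. Next, the right side of (a) increases with $K$, so we may replace $K$ by $k$. This gives
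\[
k\,(m/s)^{2/k}\le64\,k\,16^{\ell/k}\le64\,(16k+512\Gamma).
\]
If $k\le\log_2m$, then $k\le C\Gamma$, and \eqref{eq:Gamma} follows.

\emph{Part (i).} Take $s_l$ copies of $(l,A_l)$ for each $l$, and fill the dataset with $\bot$. A simulation with error $1/4$ finds $v_\ell$ with probability at least $3/4-o(1)$. We may take $\lambda=2s$, so $\Gamma\le256\rho'/\rho$. The claim follows from \eqref{eq:Gamma} and $s^2\le C(1+\rho^{-1}\log m)$.

\emph{Parts (ii) and (iii).} For each choice of tables, let a record equal $(l,A_l)$ with probability $s_l/m$, and $\bot$ with the remaining probability. The correct answer is $v_\ell$. With $m$ samples, every level $l$ has at least $s_l/2$ records except with probability $\sum_le^{-s_l/8}=o(1)$, by the Chernoff bound. So the algorithm above solves the task.

Now let a $k$-shot algorithm with budget $\rho'\le1$ solve it with $n\ge m$ samples. The levels of the records are independent of the tables. By the Chernoff bound, for all $l$ at most $4s_ln/m$ records have level at most $l$, except with probability $\sum_le^{-s_l}=o(1)$. Hence we can fix an assignment of levels that satisfies these bounds and for which the success probability over random tables exceeds $1/10$. With $\lambda=4sn/m$ we get
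\[
\Gamma\le1024\,\frac{\rho'}{\rho}\Bigl(\frac nm\Bigr)^2,
\]
and \eqref{eq:Gamma} gives the stated bounds. The right sides of \eqref{eq:Gamma} tend to infinity with $m$, so $n=m$ is impossible. An algorithm can ignore records, so $n<m$ is impossible too.
\end{proof}

\begin{remark}
The algorithm in part (i) itself consists of Gaussian mechanisms, applied one after another to disjoint groups of records. The factor $\log n$ in \eqref{eq:main2} therefore shows that adding up worst-case sensitivities is strictly weaker than parallel composition, even after the algorithm is redesigned with arbitrary statistics.
\end{remark}

\section{Application to precision matrices}\label{sec:app}

Theorem \ref{thm:samples} applies to any $1$-zCDP estimator of a covariance or precision matrix, with records stored at any finite precision. We now show that the number of perturbations can matter for such problems. The task is to find the block of the precision matrix that contains a given variable, that is, the connected component of that variable in the support graph.

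\begin{corollary}
Fix $k$, and let $m$ be large. There is a family of centered distributions on $\{-1,1\}^p$, with $\log p\le m^2$ and covariance eigenvalues in $[1/3,5/3]$, for which the following holds for all $0<\rho'\le1$. The block containing the first variable can be found by a $(k+1)$-shot algorithm with budget $\rho'$ from any
\[
n\ge3m^2+3m\sqrt{(k+1)/\rho'}
\]
samples. A $k$-shot algorithm with budget $\rho'$ needs $n\ge c\,m^{1+1/k}(\log m)^{-1/(2k)}/\sqrt{\rho'}$.
\end{corollary}

At $\rho'=m^{-2}$, the first bound is of order $m^2$ and the second is $m^{2+1/k-o(1)}$.

\begin{proof}
Take $s$ and $g$ as above with $\rho=1$, and take $\ell=k$ and $b=\lfloor(m/(2s))^{1/k}\rfloor$. Index the variables by the disjoint union of $V_{-1},\ldots,V_k$, with $v_{-1}$ first. The family has one member for each choice of injective tables. A record starts as a vector of independent uniform signs. With probability $\theta_l=s_l/m$ it is given level $l$, and coordinate $A_l(v)$ is overwritten by coordinate $v$ for every $v\in V_{l-1}$. With the remaining probability it is left unchanged.

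The covariance matrix has unit diagonal, the entry $\theta_l$ on each pair $\{v,A_l(v)\}$, and zeros elsewhere. Its eigenvalues lie in $[1/3,5/3]$ because $\sum_l\theta_l\le2/3$. Its support graph is a union of paths. A matrix and its inverse have the same blocks, so the required block is $\{v_{-1},v_0,\ldots,v_k\}$.

For the lower bound, draw the tables uniformly, and skip the overwriting for any table that is not injective. All tables are injective with probability $1-o(1)$. Once the levels and the initial signs are fixed, each record is a function of at most one table. The argument for Theorem \ref{thm:lower}(iii) then gives $\rho'(n/m)^2\ge c\,(m/s)^{2/k}$.

For the upper bound, set $\hat v_{-1}=v_{-1}$. At level $l$, compute $S_v=\sum_ix_{i,\hat v_{l-1}}x_{i,v}$ for $v\in V_l$. Let $F$ be the coordinate vector of the maximizer, multiplied by the gap between the two largest values. Replacing a record changes each $S_v$ by at most $2$. If the maximizer stays the same, the gap changes by at most $4$. Otherwise the old and new gaps sum to at most $4$. So $F$ has sensitivity at most $4$. Perturb it with budget $\rho_*=\rho'/(k+1)$, and let $\hat v_l$ be the position of the largest entry.

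We have $\theta_l^2\ge32g_l/m^2$. Consider the sums $S_v$ computed from the true $v_{l-1}$. By Hoeffding's inequality, they are all within $n\theta_l/4$ of their means, except with probability $2^{g_l+1}e^{-ng_l/m^2}$. In that case the maximizer is $v_l$ and the gap is at least $n\theta_l/2$. The noisy maximizer is then wrong with probability at most $2^{g_l}\exp(-\rho_*n^2g_l/(4m^2))$. For the stated $n$, these probabilities sum to $o(1)$ over all levels.
\end{proof}

\section{Conclusion}\label{sec:concl}

Every zCDP algorithm can be rewritten, up to a small error in total variation, as a few Gaussian perturbations of stable statistics followed by post-processing. At a constant privacy level, using $k\le\log_2n$ perturbations multiplies the budget by about $kn^{2/k}$ in the worst case. At a fixed budget it raises a sample size $m$ to about $m^{1+1/k}$. Moving all the noise to the start, as in \cite{sgz}, is therefore always possible, but it can square the sample size.

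Three questions remain open. The bounds in \eqref{eq:main} differ by a factor of up to $(\log n)^{1/k}$ for small $k$. The budget in Theorem \ref{thm:same} does not vanish as $\rho\to0$, so in the high-privacy regime we rely on Theorem \ref{thm:samples} and extra samples. Finally, the simulation is information-theoretic, and we do not know for which algorithms it can be made efficient.

\end{document}
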